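# Differentially Private Sparse Vectors in Succinct Space

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits does it take to publish a $k$-sparse vector in $[0,u]^d$ with $\varepsilon$-differential privacy, if each entry must be as accurate as under the Laplace mechanism? Aumüller, Lebeda and Pagh showed that $O(k\log(d+u))$ bits suffice, with $O(\log d)$ access time and a constant-factor loss in accuracy.

We determine the answer, including its leading constant. For $k=\Omega(\log d)$ and $\varepsilon u\to\infty$ it is
$$(1+o(1))\,k\cdot\min\{\varepsilon u\log_2 e,\ \log_2(\varepsilon ud/k)\}.$$
Our mechanism attains this size with pure differential privacy, constant worst-case access time, and the tail bound of Laplace noise of scale $(1+o(1))/\varepsilon$. The matching lower bound assumes neither privacy nor fast access. If only the expected error must match the Laplace mechanism, the optimal size is at most $(2+o(1))k\log_2(\varepsilon u)$ in every dimension, and we determine it as well.

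The main idea is to store a noisy value as the distance from a hashed position on a circle to the next stored point.

## 1 Introduction

The Laplace mechanism [DMNS06] releases a vector with $\varepsilon$-differential privacy so that each entry has error above $t$ with probability $e^{-\varepsilon t}$. Its output has $d$ noisy entries. When $d$ is huge and only $k$ entries are non-zero, one would like a short data structure that answers queries equally well.

Aumüller, Lebeda and Pagh [ALP21] gave such a structure, the ALP mechanism. It uses $O(k\log(d+u))$ bits, has Laplace-like tails up to constant factors, and reads an entry in time $O(\log d)$. They asked whether constant access time is possible. For histograms, Lolck and Pagh [LP24] reached expected access time $O(\log\log d)$.

The space bound of [ALP21] is the size of a hash table holding the input. A noisy representation, however, need not identify the support. An entry of value $x_i$ may be confused with a fraction of about $e^{-\varepsilon x_i}$ of the zero entries, so it should cost only about $\varepsilon x_i\log_2e$ bits until it is large enough to be identified. We show that this accounting is exact to first order, and that privacy and constant access time add only lower-order terms.

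### 1.1 Our results

Throughout, $\log$ has base 2. In the next two statements $x\in[0,u]^d$ is $k$-sparse, $k=\Omega(\log d)$ as in [ALP21], and $o(1)$ refers to $\varepsilon u\to\infty$.

**Theorem 1.1 (Informal version of Theorems 5.3 and 7.2).** *Let $L=\min\{\varepsilon u\log e,\ \log(\varepsilon ud/k)\}$. There is an $\varepsilon$-differentially private representation of $x$ with expected size $(1+o(1))kL$ bits and $O(1)$ worst-case access time such that, for all $i$ and all $t\ge0$,*
$$\Pr[|\tilde x_i-x_i|>t]\le(1+o(1))\,e^{-(1-o(1))\varepsilon t}.$$
*Every representation with this accuracy, private or not, needs $(1-o(1))kL$ bits.*

Being purely private, the mechanism covers every $\delta\ge0$ in Theorem 1.1 of [ALP21]. The size $kL$ is $o(k\log(d+u))$ when $\varepsilon u=o(\log d)$ or $\varepsilon ud/k=d^{o(1)}$. The formal theorem is non-asymptotic and charges each entry according to its own value rather than $u$.

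**Theorem 1.2 (Informal version of Theorems 6.1 and 7.3).** *Suppose that only expected per-entry error $(1+o(1))/\varepsilon$ is required. Then the optimal size is*
$$(1+o(1))\,k\cdot\min\{2\log(\varepsilon u),\ \log(\varepsilon ud/k)\},$$
*and it is attained with $\varepsilon$-differential privacy and $O(1)$ worst-case access time.*

We also give an $(\varepsilon,\delta)$-private version whose maximum error does not depend on $d$ (Theorem 6.2).

### 1.2 Techniques

Laplace noise is the difference of two exponential variables. We subtract the first from the input explicitly. The second is supplied by the false positives of the data structure.

Each index is hashed to a bucket and to an *anchor* on a circle. To store a value $r$, we place a random point in the arc of relative length $e^{-r}$ that follows the anchor. The negative logarithm of the relative distance from anchor to point is then $r$ plus exponential noise. The point needs only about $r\log e$ bits of precision. Once the arc is short enough to identify the index, the rest of the value is written in binary.

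Raising $r$ by $\Delta$ multiplies the density of the point by at most $e^{\Delta}$. This gives one of the two privacy inequalities, and the subtracted noise gives the other. A noisy counter in each bucket holds the small values and also fixes the number of points, so that number needs no privacy budget of its own. The precision of the points and the choice of hash function use a vanishing share of the budget.

### 1.3 Overview

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 introduces the anchor mechanism and analyzes its privacy and error. Section 5 stores its output succinctly. Section 6 gives two variants, Section 7 proves the lower bounds, and Section 8 lists open problems.

## 2 Preliminaries

**Problem Setup.** Let $[n]=\{0,\dots,n-1\}$ and $v_+=\max(v,0)$. The input is $x\in[0,u]^d$, and $1\le k\le d$ is an integer. We call $x$ *$k$-light* if $\sum_i\min(1,\varepsilon x_i)\le k$. Every $k$-sparse vector is $k$-light. A representation is a string from a prefix-free code, from which an estimate $\tilde x_i$ can be computed for each $i\in[d]$. Its size is its length in bits.

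**The Cost of an Entry.** Put $T=\ln(d/k)$ and
$$\varphi(z)=\min(z,T)\log e+\log\bigl(1+(z-T)_+\bigr),\qquad \Phi(x)=\sum_i\varphi(\varepsilon x_i).$$
The function $\varphi$ is increasing and concave, and $\varphi(0)=0$. It satisfies
$$\varphi(z)\le\min\{z\log e,\ \log(d/k)+\log(1+z)\}.\tag{1}$$
For $z\ge T$ we have $z\le(1+T)(1+z-T)$. Together with (1), this gives $\varphi(z)=(1+o(1))\min\{z\log e,\log(zd/k)\}$ as $z\to\infty$, uniformly in $d$ and $k$.

**Differential Privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(x)\in A]\le e^\varepsilon\Pr[\mathcal M(x')\in A]+\delta$ for all events $A$ and all inputs with $\|x-x'\|_1\le1$. Our pure mechanisms satisfy
$$\Pr[\mathcal M(x)\in A]\le e^{\varepsilon\|x-x'\|_1}\Pr[\mathcal M(x')\in A]\quad\text{for all }x,x'\in[0,u]^d.\tag{2}$$
Both properties are preserved by post-processing, and privacy parameters add under adaptive composition [DR14]. For measures, $\mu\le c\mu'$ means that $\mu(A)\le c\mu'(A)$ for all $A$.

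**Model of Computation.** Queries run on a word RAM with multiplication and division and word size $w=\Omega(\log(d+\varepsilon u))$. We compute freely with $O(w)$-bit integers. The parameters are public, and estimates are returned as integer multiples of a fixed public unit. As in [ALP21], the encoder may sample and compute with real numbers.

**Data Structure Tools.** We use the following results.

- **(T1)** For $n$ a power of two, there is a family of functions $[d]\to[n]$ with uniform, pairwise independent values, seeds of $O(\log(dn))$ bits, and constant evaluation time [Die96].
- **(T2)** A bit string of length $n$ can be stored in $O(n)$ bits so that the position of its $j$th one is found in constant time [Cla96].
- **(T3)** A dictionary of $n$ keys and values, each of $O(w)$ bits, can be stored in $O(nw)$ bits with constant worst-case lookup time [FKS84].
- **(T4)** A set of $n$ integers of $O(w)$ bits can be stored in $O(nw)$ bits with rank and successor queries in time $O(1+\log n/\log w)$. The most significant bit of a word is found in constant time, and so is the rank of an integer in a sorted list of equal-width fields packed into $O(w)$ bits [FW93, PT14].
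- **(T5)** An $n$-subset of $[d]$ can be stored in $\log\binom dn+O(n+\log d)$ bits so that membership, and the rank of a member, are found in constant time [RRR07].

## 3 Related work

| Algorithm | Space (bits) | Access time | Expected per-entry error |
|---|---|---|---|
| Dwork et al. [DMNS06] | $O(d\log u)$ | $O(1)$ | $1/\varepsilon$ |
| Cormode et al. [CPST12] | $O(k\log(d+u))$ | $O(1)$ | $O(\log(d)/\varepsilon)$ |
| Balcer and Vadhan [BV18] | $\tilde O(\frac n\varepsilon\log d)$ | $\tilde O(n/\varepsilon)$ | $O(1/\varepsilon)$ |
| Aumüller et al. [ALP21] | $O(k\log(d+u))$ | $O(\log d)$ | $O(1/\varepsilon)$ |
| Lolck and Pagh [LP24] | $O(n\log d)$ | $O(\log\log d)$ expected | $O(1/\varepsilon)$ |
| *Theorem 5.3, with Laplace tails* | $(1+o(1))k\varphi(\varepsilon u)$ | $O(1)$ | $(1+o(1))/\varepsilon$ |
| *Theorem 6.1* | $\le(2+o(1))k\log(\varepsilon u)$ | $O(1)$ | $(1+o(1))/\varepsilon$ |

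*Table 1: Results under pure differential privacy. Bounds involving $n$ concern histograms of $n$ items.*

Korolova, Kenthapadi, Mishra and Ntoulas [KKMN09] and Cormode, Procopiuc, Srivastava and Tran [CPST12] publish only the noisy entries above a threshold. This is fast but inaccurate for small entries. Balcer and Vadhan [BV18] let a highly independent hash function generate the noise of the zero entries. The ALP mechanism combines thresholding with hashed unary codes, and Lolck and Pagh replace these by error-correcting Gray codes.

The closest work in spirit is that of Patel, Persiano, Seo and Yeo [PPSY25] on private *sets*. They drop each element with some probability and let the false positives of a random linear system supply the remaining noise. With fully random hashing, they use about $k\varepsilon\log e$ bits. Their decoding time is $O(k)$ under pure privacy and $O(\log(k/\delta))$ under approximate privacy. We split the noise in the same way, but for real values and without linear systems. One-sided likelihood bounds with exponential noise also appear in one-sided and asymmetric differential privacy [KDH+20, TKCY22].

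Liu, Chen, Özgür and Li [LCÖL24] compress general mechanisms to nearly their mutual information. Their pure privacy guarantee loses a factor above 2, and they do not address access to single entries. Hillebrand, Suppakitpaisarn and Shibuya [HSS25] apply that method to randomized response on sparse vectors.

Without privacy, our stored points are a form of the fingerprints of Carter et al. [CFG+78]. Talbot and Talbot [TT08] let the space for a key depend on its value. Both papers prove lower bounds that charge for false positives, as ours do. Our bucket function follows the displacement scheme of Dietzfelbinger and Meyer auf der Heide [DM90], and we select it with the exponential mechanism [MT07].

## 4 The anchor mechanism

Let $K\ge4$ be a power of two with $K=O(w)$. Set
$$\gamma=1/K,\qquad\theta=\ln K>1,\qquad z=\varepsilon x/(1+3\gamma).$$
Let $m$ be the power of two with $K^2k\le m<2K^2k$. Let $p$ be a prime with $\lceil d/m\rceil<p\le2\lceil d/m\rceil$, and put $P=K^2p$. Note that $p\le4d/k$.

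### 4.1 Buckets and anchors

Write $q_i=\lfloor i/m\rfloor$, and let $m'$ be the least power of two that is at least $\max(1,k/w)$. Draw $(f,g):[d]\to[m]\times[m']$ as a single function from (T1), and draw a uniformly random table $F\in[m]^{m'}$. The bucket of index $i$ is
$$h(i)=\bigl(i+f(q_i)+F[g(q_i)]\bigr)\bmod m.$$
We identify $h$ with its seed and call its distribution $\mu$. Distinct indices in the same bucket have distinct quotients $q_i$. Under $\mu$, two distinct indices share a bucket with probability at most $1/m$.

Define
$$\operatorname{load}_z(h)=\max_b\sum_{h(i)=b}\min(1,z_i),\qquad\Lambda=3w\ln(8m).$$
We repeatedly draw $h\sim\mu$ and accept it with probability $\exp(-\gamma(\operatorname{load}_z(h)-\Lambda)_+)$. Let $\mu_z$ be the distribution of the accepted function.

**Lemma 4.1.** *For all $z,z'$ we have $\mu_z\le e^{2\gamma\|z-z'\|_1}\mu_{z'}$. If $x$ is $k$-light, then $\mu_z\le2\mu$, and $\mu_z(\operatorname{load}_z>\Lambda+v)\le2e^{-\gamma v}$ for all $v\ge0$.*

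*Proof.* The load is 1-Lipschitz in $z$. So the acceptance probability of each $h$ changes by a factor of at most $e^{\gamma\|z-z'\|_1}$, and so does its mean. This proves the first claim. The other two follow once we show that $\mu(\operatorname{load}_z\le\Lambda)\ge1/2$.

Give index $i$ the weight $\omega_i=\min(1,z_i)$ and the cell $(g(q_i),(i+f(q_i))\bmod m)$. Two distinct indices share a cell with probability at most $1/(mm')$. Hence the sum of $\omega_i\omega_j$ over ordered pairs $i\ne j$ sharing a cell has mean at most $k^2/(mm')\le w$. With probability at least $3/4$ this sum is at most $4w$. In that case each cell weight $W$ satisfies $W(W-1)\le4w$, so $W\le3w$.

Fix such $f$ and $g$. The weight $Y$ of a given bucket is a sum of $m'$ independent variables in $[0,3w]$, one for each entry of $F$, and $\mathbb EY\le k/m\le1$. Thus $\mathbb Ee^{Y/(3w)}\le e^{(e-1)/3}<2$, which gives $\Pr[Y>\Lambda]\le1/(4m)$. A union bound over the buckets completes the proof. ∎

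Independently of $h$, draw uniform $\alpha\in\{1,\dots,p-1\}$ and $\beta\in[P]$. The *anchor* of $i$ is
$$\pi_i=(\beta+K^2\alpha q_i)\bmod P.$$
We view $(0,P]$ as a circle. The $p$ arcs $(\beta+cK^2,\beta+(c+1)K^2]$, for $c\in[p]$, are called *windows*. The window of $i$ is $(\pi_i,\pi_i+K^2]$. Distinct indices in one bucket have distinct windows.

### 4.2 A differentially private sketch

A *record* is a triple $(\xi,\lambda,\rho)$ consisting of a point $\xi\in(0,P]$, a label $\lambda\ge0$ and a precision $\rho\ge0$. For $r\ge0$, let $\nu_{i,r}$ be the distribution of the record
$$\xi\equiv\pi_i+D\pmod P,\qquad\lambda=(r-\ln p)_++\lambda_0,\qquad\rho=r+K\rho_0.$$
Here $D$ is uniform on $(0,Pe^{-\min(r,\ln p)}]$, the variables $\lambda_0,\rho_0$ are $\mathrm{Exp}(1)$, and all three are independent. The distribution $\nu=\nu_{i,0}$ does not depend on $i$.

Let $D_i(\xi)\in(0,P]$ be congruent to $\xi-\pi_i$ modulo $P$. The *score* of a point and label for index $i$ is
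$$\sigma_i(\xi,\lambda)=\begin{cases}\ln(P/D_i(\xi))&\text{if }D_i(\xi)>K^2,\\ \ln p+\lambda&\text{otherwise.}\end{cases}$$
Multiplying the density ratios of the three components gives
$$\frac{d\nu_{i,r}}{d\nu}=e^{(1+\gamma)r}\cdot\mathbf 1[\sigma_i(\xi,\lambda)\ge r,\ \rho\ge r].\tag{3}$$

> **Algorithm 1: Anchor-sketch**
>
> **Input:** The scaled vector $z$.
> **Output:** Hash functions, and a counter and a multiset of records for each bucket.
>
> 1. Draw $h\sim\mu_z$, and draw $\alpha$ and $\beta$.
> 2. Set $a_i=(z_i-\eta_i)_+$, with independent $\eta_i\sim\mathrm{Exp}(1)$.
> 3. For each bucket $b$, draw $G_b\sim\mathrm{Exp}(1)$. Set $V_b=G_b+\sum_{h(i)=b}\min(a_i,\theta)$ and $N_b=\lfloor V_b/\theta\rfloor$.
> 4. For each $i$ with $a_i\ge\theta$, put a record drawn from $\nu_{i,a_i-\theta}$ in bucket $h(i)$. We say that $i$ *owns* this record.
> 5. Add independent *fillers* drawn from $\nu$ until each bucket $b$ has $N_b$ records.
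> 6. Return $h,\alpha,\beta$, the counters $V_b$, and the records of each bucket in sorted order.

Each owner contributes $\theta$ to its counter, so Step 4 puts at most $N_b$ records in bucket $b$. Zero entries need no processing. The output does not say who owns a record.

For fixed $h,\alpha,\beta$, let $\mathcal Q_a$ be the output distribution given the vector $a$.

**Lemma 4.2.** *If $a\le a'$ coordinatewise, then $\mathcal Q_{a'}\le e^{(1+\gamma)\|a'-a\|_1}\mathcal Q_a$.*

*Proof.* By chaining inequalities, it suffices to raise one coordinate $a_i$ to $a_i'$, with both values at most $\theta$ or both at least $\theta$. Only bucket $b=h(i)$ is affected.

Suppose $a_i'\le\theta$. On its support, the new density of $V_b$ is $e^{a_i'-a_i}$ times the old one. Given a value of $V_b$ in that support, the multiset of records has the same distribution under $a$ and $a'$. This includes the case $a_i'=\theta$, where a filler is replaced by a record from $\nu_{i,0}=\nu$.

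Suppose $a_i\ge\theta$. Then only the distribution of the record owned by $i$ changes. By (3), its density grows by a factor of at most $e^{(1+\gamma)(a_i'-a_i)}$. The bound is preserved when we adjoin the other, independent variables and sort. ∎

**Lemma 4.3.** *As a function of $x$, Algorithm 1 satisfies (2).*

*Proof.* Fix $h,\alpha,\beta$, and let $\mathcal P_z$ be the output distribution. Take $z\le z'$, and let $a,a'$ be the corresponding vectors in Step 2.

If both use the same $\eta$, then $a\le a'$ and $\|a'-a\|_1\le\|z'-z\|_1$. So Lemma 4.2 gives $\mathcal P_{z'}\le e^{(1+\gamma)\|z'-z\|_1}\mathcal P_z$.

Conversely, the event that $\eta_i\ge z_i'-z_i$ for all $i$ has probability $e^{-\|z'-z\|_1}$. Conditioned on it, $a'$ has the unconditional distribution of $a$, by memorylessness. Hence $\mathcal P_z\le e^{\|z'-z\|_1}\mathcal P_{z'}$.

For arbitrary $z,z'$, pass through their coordinatewise minimum to get $\mathcal P_z\le e^{(1+\gamma)\|z-z'\|_1}\mathcal P_{z'}$. Including the choice of $h$ by Lemma 4.1, the exponent becomes $(1+3\gamma)\|z-z'\|_1=\varepsilon\|x-x'\|_1$. ∎

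### 4.3 Estimating an entry

Everything from here on is post-processing of the sketch. For a record $(\xi,\lambda,\rho)$, let its *step* $\Delta\ge1$ be the largest power of two not exceeding $pe^{-\min(\rho,\ln p)}$. We round the point up to
$$\hat\xi=\min\{P,\ \Delta\lceil\xi/\Delta\rceil\}.$$
The *rounded score* of the record for index $i$ is $\hat\sigma_i=\sigma_i(\hat\xi,\lambda)\ge0$. Call bucket $b$ *overloaded* if
$$N_b>N^*:=\Lambda+2K\ln(3K^2p).$$
Note that $w\le N^*=O(w^2)$.

> **Algorithm 2: Anchor-estimator**
>
> **Input:** A sketch and an index $i$.
> **Output:** An estimate $y_i$ of $z_i$.
>
> 1. Let $b=h(i)$. If $V_b<\theta$, return $V_b$.
> 2. Let $s$ be the largest rounded score for $i$ among the records of $b$.
> 3. If $b$ is overloaded, replace $s$ by $\max(s,\ln p)$.
> 4. Return $\theta+s$.

Because of Step 3, a dictionary lookup will suffice in an overloaded bucket.

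We first analyze single records. In the next two lemmas we condition on $h$, $a$ and all $G_b$. These are independent of $\alpha$ and $\beta$.

**Lemma 4.4.** *A record drawn from $\nu_{i,r}$ has $\hat\sigma_i\ge r-\gamma^2$. Moreover, for all $t\ge0$,*
$$e^{-t}-\gamma^2\le\Pr[\hat\sigma_i\ge r+t]\le e^{-t}.$$
*In particular, this holds with $r=0$ for every filler.*

*Proof.* If $r\ge\ln p$, then $\Delta=1$. The rounded point stays in the window of $i$, so $\hat\sigma_i=r+\lambda_0$ and the claims hold.

Let $r<\ln p$, and write $\hat D=D_i(\hat\xi)$. Since $\rho\ge r$, we have $\Delta\le\gamma^2Pe^{-r}$. Also $\hat D\le D+\Delta$, because wrapping around the circle can only decrease $\hat D$. Therefore
$$\hat\sigma_i\ge\min\{\ln p,\ \ln(P/\hat D)\}\ge r-\ln(1+\gamma^2)\ge r-\gamma^2.$$
For $0<v\le Pe^{-r}$ we claim that
$$ve^r/P-\gamma^2\le\Pr[\hat D\le v]\le ve^r/P.\tag{4}$$
The left inequality follows from $\hat D\le D+\gamma^2Pe^{-r}$.

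For the right inequality, note that $\pi_i$ is uniform on $[P]$. So $\lceil\xi\rceil\equiv\pi_i+\lceil D\rceil$ is independent of $(D,\lambda,\rho)$. Condition on $\lceil\xi\rceil$ and $\rho$, which determine $\hat\xi$. Then $\hat D$ is a fixed cyclic shift of $\lceil D\rceil$. It takes each value in $\{1,\dots,P\}$ with probability at most $e^r/P$, which proves (4).

Put $s=r+t$. If $s\le\ln p$, the event $\hat\sigma_i\ge s$ is the event $\hat D\le Pe^{-s}$, and (4) applies. If $s>\ln p$, it is the intersection of the independent events $\hat D\le K^2$ and $\lambda\ge s-\ln p$. The latter has probability $pe^{-s}\le1$, and the result follows from (4) with $v=K^2$. ∎

**Lemma 4.5.** *Let $j\ne i$ own a record in bucket $h(i)$. This record satisfies $\Pr[\hat\sigma_i\ge s]\le4e^{-s}$ for all $s\ge0$.*

*Proof.* Since $\beta$ is uniform, $\alpha$ is independent of the pair formed by $\pi_j$ and the record. Given that pair, $\pi_i$ is uniform over the $p-1$ points $\pi_j+cK^2$ with $1\le c<p$. For $v\ge K^2$, at most $\lceil v/K^2\rceil\le2v/K^2$ of these points give $D_i(\hat\xi)\le v$. That event thus has conditional probability at most $4v/P$. This settles the case $s\le\ln p$.

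For $s>\ln p$, the rounded point must lie in the window of $i$. If $a_j-\theta\ge\ln p$, this is impossible, because it lies in the window of $j$. Otherwise $\lambda\sim\mathrm{Exp}(1)$, and the probability is at most $(4/p)\cdot pe^{-s}$. ∎

Next we show that $y_i-a_i$ is close to an exponential variable.

**Lemma 4.6.** *Let $x$ be $k$-light, and condition on $\eta_i$. Then $y_i\ge a_i-\gamma^2$, and for all $t\ge0$,*
$$e^{-t}-\gamma^2\le\Pr[y_i\ge a_i+t]\le(1+17\gamma)e^{-t}.$$
*If $a_i\ge\theta$, then also $\mathbb E[N_{h(i)}-1]\le4\gamma$.*

*Proof.* Write $b=h(i)$, $G=G_b$ and $\bar a=\min(a_i,\theta)$. Let $J$ count the indices $j\neq i$ in bucket $b$ with $a_j>0$. Since $\Pr[a_j>0]\le\min(1,z_j)$, Lemma 4.1 gives $\mathbb EJ\le2k/m\le2\gamma^2$.

*The primary record.* If $a_i\ge\theta$, call the record owned by $i$ primary. If $a_i<\theta\le a_i+G$, the bucket contains a filler, and we call the first one generated primary. Otherwise there is no primary record. Let $y^\circ$ be $\theta$ plus the rounded score of the primary record if there is one, and $a_i+G$ if there is none.

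Algorithm 2 always returns $y_i\ge y^\circ$. Lemma 4.4 gives $y^\circ\ge a_i-\gamma^2$. We also have
$$e^{-t}-\gamma^2\le\Pr[y^\circ\ge a_i+t]\le e^{-t}.$$
For $a_i\ge\theta$ this is Lemma 4.4. For $a_i+t\le\theta$ the event is $G\ge t$. In the remaining case its probability is $e^{-(\theta-a_i)}$ times the probability that a filler has rounded score at least $a_i+t-\theta$, and Lemma 4.4 applies again. This proves both lower bounds.

*The other records.* Let $X$ be the number of non-primary records in $b$. Then $X\le J+(\lfloor(\bar a+G)/\theta\rfloor-1)_+$, so
$$\mathbb EX\le2\gamma^2+\sum_{n\ge2}e^{\bar a-n\theta}\le4\gamma^2e^{\bar a}.$$
For $\bar a=\theta$ this is the last claim of the lemma.

*The upper bound.* If $a_i+t\le\theta$, then $y_i\ge a_i+t$ requires $G\ge t$ or $J\ge1$. The latter has probability at most $2\gamma^2\le2\gamma e^{-t}$, since $t\le\theta$.

Otherwise put $s=a_i+t-\theta>0$. If $y_i\ge a_i+t>y^\circ$, one of two events occurs.

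- A non-primary record has rounded score at least $s$. The number $X$ is determined by $h$, $a$ and $G$. So Lemmas 4.4 and 4.5 bound the probability by $4e^{-s}\,\mathbb EX\le16\gamma^2e^{\theta-t}=16\gamma e^{-t}$.
- The bucket is overloaded and $s\le\ln p$. We have $N_b\le\operatorname{load}_z(h)+G$. With $v=K\ln(3K^2p)$, Lemma 4.1 bounds the probability of overload by $2e^{-\gamma v}+e^{-v}\le1/(K^2p)$. This is at most $\gamma e^{-t}$, because $t\le\theta+\ln p$.

Adding these to $\Pr[y^\circ\ge a_i+t]\le e^{-t}$ completes the proof. ∎

**Lemma 4.7.** *If $x$ is $k$-light, then $\Pr[|y_i-z_i|>t]\le(1+18\gamma)e^{-t}$ for all $t\ge0$.*

*Proof.* Let $M=z_i-a_i=\min(\eta_i,z_i)$. By Lemma 4.6,
$$\Pr[y_i>z_i+t]\le(1+17\gamma)\,\mathbb Ee^{-t-M}=(1+17\gamma)e^{-t}\,\frac{1+e^{-2z_i}}2.$$
Given $\eta_i$, the event $y_i<z_i-t$ has probability at most $(1-e^{t-M})_++\gamma^2$. It is impossible if $M\le t-\gamma^2$. Therefore
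$$\Pr[y_i<z_i-t]\le\int_t^{\max(t,z_i)}e^{t-2v}\,dv+\gamma^2e^{\gamma^2-t}\le e^{-t}\Bigl(\frac{1-e^{-2z_i}}2+\gamma\Bigr).$$
The sum of the two bounds is at most $(1+18\gamma)e^{-t}$. ∎

## 5 Succinct data structure

We now encode the sketch. Each record is written as two fields.

- The position field holds $\lceil\xi/\Delta\rceil$ in exactly $\lfloor\log P\rfloor+2-\log\Delta$ bits. Its length determines $\Delta$.
- The label field holds $\lfloor K\min(\lambda,\varepsilon u)\rfloor$ in binary.

The *size* of a record is the total length of its fields, which is $O(w)$. Let $S_b$ be the total size of the records in bucket $b$. An owned record is usually alone in its bucket, so only buckets with one record need a tight encoding.

**Lemma 5.1.** *There is an encoding of the sketch from which an estimate $\hat y_i$ with $|\hat y_i-z_i|\le|y_i-z_i|+2\gamma$ is computed in $O(1)$ worst-case time. Its length is at most*
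$$(1+O(\gamma))\sum_bS_b+O\Bigl(\sum_b(N_b-1)_+S_b+K\sum_bN_b+m\log K+\log d\Bigr).$$

*Proof.* A directory has $O(\log K)$ bits per bucket. It holds $\lfloor KV_b\rfloor$ if $V_b<\theta$. Otherwise it names one of three formats for the string of the bucket.

*One record.* Store the two fields, each preceded by a self-delimiting code for its length. This takes $S_b+O(\log S_b)\le(1+\gamma)S_b+O(K)$ bits.

*Between $2$ and $N^*$ records.* Replace each label by the largest label whose rounded point is in the same window, and merge equal points. The best score for $i$ is now that of the first point strictly after $\pi_i$ on the circle.

Let $\ell\le S_b$ be the largest original record size and $\Delta_0$ the smallest step in the bucket. Store $\ell$, $\log\Delta_0$ and the number of points. Then store the sorted codes $\lceil\hat\xi/\Delta_0\rceil$ and their labels in $\ell$-bit fields. A code $c$ represents the point $\min(P,c\Delta_0)$. The required point has the first code above $\lfloor\pi_i/\Delta_0\rfloor$, or the smallest code if there is no such code.

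Split the codes into groups of $\lceil w/\ell\rceil$. Each group occupies $O(w)$ bits. If there is more than one group, store the first code of each by (T4), which takes $O(N_b\ell)$ bits. Since $N_b=O(w^2)$, the search takes constant time. The total is $O(N_bS_b)$ bits.

*Overloaded.* Algorithm 2 needs only the largest label in the window of $i$, if there is one. Store these labels by (T3), with windows as keys. This takes $O(N_bw)=O(N_bS_b)$ bits, because $S_b\ge N_b>w$.

In the last two formats $N_b\le2(N_b-1)$.

*Locating a bucket.* Pad each bucket string to a multiple of $K$ bits and concatenate the strings. Write their lengths, in units of $K$ bits, in unary, and apply (T2). This costs $O(m)$ bits plus an $O(\gamma)$ fraction of the concatenation. The hash functions take $O(k+\log d+\log K)$ bits. Prefixing each of the constantly many parts with its length makes the code prefix-free within the stated bound. The length is always $O(mw(p+N^*))$, so addresses have $O(w)$ bits.

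*Arithmetic.* We evaluate $\theta+\ln(P/D)$ and $\theta+\ln p$ in fixed point to within $\gamma$. For $\ln D$ we use the position of the most significant bit of $D$ and a table, indexed by the next $\log K+O(1)$ bits, of $O(K\log K)$ bits in total. Rounding a counter or label adds error at most $\gamma$. Capping labels at $\varepsilon u\ge z_i$ either leaves $y_i$ unchanged or moves it to a value in $[z_i,y_i]$. ∎

**Lemma 5.2.** *If $x$ is $k$-light, the encoding has length at most $\Phi(x)+R$, where $R\ge0$ and*
$$\mathbb ER=O(\gamma\Phi(x)+kK^2\log K+\log d).$$

*Proof.* A record drawn from $\nu_{i,r}$ has size at most
$$\min(r,\ln p)\log e+\log(1+(r-\ln p)_+)+K\rho_0\log e+\log(1+\lambda_0)+O(\log K).$$
The first two terms are $\varphi(r)$ with $\ln p$ in place of $T$. The derivative of $\varphi(r)$ with respect to $T$ lies in $[0,\log e]$, and $\ln p\le T+\ln4$. So these terms sum to at most $\varphi(r)+2$.

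The size is therefore at most $\varphi(r)+W$, where the excess $W\ge0$ has mean $O(K)$ given $h$, $a$ and all $G_b$. An owner $i$ has $r\le\varepsilon x_i$, and a filler has $r=0$. Hence $\sum_bS_b\le\Phi(x)+\sum W$, where the last sum is over all records.

Let $J_b$ count the indices in bucket $b$ with $a_i>0$. Then $N_b\le J_b+\lfloor G_b/\theta\rfloor$. Lemma 4.1 gives $\sum_b\mathbb EJ_b^2\le k+2k^2/m\le2k$. Also $\mathbb E\lfloor G_b/\theta\rfloor^2=\sum_{n\ge1}(2n-1)\gamma^n=O(\gamma)$. Thus
$$\sum_b\mathbb EN_b\le\sum_b\mathbb EN_b^2=O(k+\gamma m)=O(Kk).$$
In particular, $\mathbb E\sum W=O(K^2k)$. Finally, the last claim of Lemma 4.6 gives
$$\mathbb E\sum_b(N_b-1)_+S_b\le4\gamma\,\Phi(x)+O(K)\sum_b\mathbb EN_b^2=4\gamma\,\Phi(x)+O(K^2k).$$
Substituting these bounds in Lemma 5.1 proves the claim. ∎

We can now state the main theorem. All hidden constants in it are absolute.

**Theorem 5.3.** *Let $\varepsilon,u>0$, $1\le k\le d$ and $1/w\le\gamma\le1$. There is a mechanism on $[0,u]^d$ that satisfies (2) and whose output always has $O(1)$ worst-case access time. For every $k$-light input $x$, and so for every $k$-sparse one:*

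*(a) For all $i\in[d]$ and $t\ge0$,*
$$\Pr[|\tilde x_i-x_i|>t]\le(1+\gamma)\,e^{-\varepsilon t/(1+\gamma)}.$$

*(b) The size is at most $\Phi(x)+R$, where $R\ge0$ and*
$$\mathbb ER\le\gamma\,\Phi(x)+O\bigl(k\gamma^{-2}\log(2/\gamma)+\log d\bigr).$$

*Proof.* Run the construction with the power of two $K\in[C/\gamma,2C/\gamma)$, for a large absolute constant $C$. Return $\tilde x_i=(1+3/K)\hat y_i/\varepsilon$. Privacy is Lemma 4.3, the access time is Lemma 5.1, and (b) is Lemma 5.2. Lemmas 4.7 and 5.1 give $\Pr[|\hat y_i-z_i|>t]\le(1+18/K)e^{2/K}e^{-t}$, which implies (a). ∎

The theorem has the following consequences.

- By integration, the expected per-entry error is at most $(1+\gamma)^2/\varepsilon$. With a union bound, the expected maximum error is at most $(1+\gamma)(\ln d+2)/\varepsilon$.
- Let $L=\varphi(\varepsilon u)\to\infty$ and take $\gamma=(\log L/L)^{1/3}$, which is allowed because $L=O(w)$. A $k$-sparse vector then takes
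$$kL+O\bigl(kL^{2/3}\log^{1/3}L+\log d\bigr)$$
bits in expectation. This is the upper bound of Theorem 1.1. For $k=\Omega(\log d)$, Markov's inequality applied to $R$ shows that the size is also at most $(1+o(1))kL$ with probability $1-o(1)$.
- If $x$ is $k$-sparse and $\|x\|_1\le n$, concavity gives $\Phi(x)\le k\varphi(\varepsilon n/k)$. So $u$ can be replaced by $n/k$.
- Every $x$ with $\|x\|_1\le n$ is $\min(d,\lceil\varepsilon n\rceil)$-light. For constant $\gamma$ it takes $O(\varepsilon n+\log d)$ bits, with no sparsity assumption.

## 6 Variants

### 6.1 Removing the dimension from the space

If only a moment of the error matters, rare large errors are acceptable, and we can hash to a smaller universe. Write $U=\varepsilon u$. For $c\ge1$ put
$$L_c=\log U+\min\{\log(d/k),\ c\log U\}.$$
The $c$th absolute moment of the Laplace mechanism's error is $\Gamma(c+1)/\varepsilon^c$.

**Theorem 6.1.** *Fix $c\ge1$, and let $U\to\infty$ and $k=\Omega(\log d)$. There is an $\varepsilon$-differentially private representation of $k$-sparse vectors with $O(1)$ worst-case access time, expected size at most $(1+o(1))kL_c$, and*
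$$\mathbb E|\tilde x_i-x_i|^c\le(1+o(1))\,\Gamma(c+1)/\varepsilon^c\quad\text{for all }i.$$

*Proof.* Let $\gamma=L_c^{-1/3}$, and let $d'$ be the power of two in $[kU^c/\gamma,\,2kU^c/\gamma)$. If $d\le d'$, apply Theorem 5.3 directly.

Otherwise draw $\psi:[d]\to[d']$ from (T1), publish it, and set $x'_j=\min(u,\sum_{\psi(i)=j}x_i)$. The vector $x'$ is $k$-sparse, and the map $x\mapsto x'$ does not increase $\ell_1$-distances. Apply Theorem 5.3 to $x'$. Answer query $i$ with the estimate of $x'_{\psi(i)}$, clamped to $[0,u]$.

We have $x'_{\psi(i)}=x_i$ except with probability at most $k/d'$. The exceptional event adds at most $u^ck/d'\le\gamma/\varepsilon^c$ to the moment. By Theorem 5.3(a), its complement contributes at most $(1+\gamma)^{c+1}\Gamma(c+1)/\varepsilon^c$.

In both cases, (1) bounds the cost of a non-zero entry by $\log(\min(d,d')/k)+\log(1+U)\le L_c+O(\log L_c)$. The size bound follows from Theorem 5.3(b). ∎

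### 6.2 Removing the dimension from the maximum error

Under approximate privacy, [ALP21] also obtain a maximum error independent of $d$, using the thresholding of [KKMN09]. The same tool applies here.

**Theorem 6.2.** *Let $0<\delta<1$ and $1/w\le\gamma\le1/2$. There is an $(\varepsilon,\delta)$-differentially private mechanism on $k$-sparse vectors with:*

- *$O(1)$ worst-case access time;*
- *$\Pr[|\tilde x_i-x_i|>t]\le(1+2\gamma)e^{-(1-\gamma)\varepsilon t/(1+\gamma)}$ for all $i$ and $t\ge0$;*
- *expected maximum error $O(1+\log(2k/\delta)/(\gamma\varepsilon))$;*
- *expected size at most $(1+\gamma)k\log((1+U)d/k)+O(k\gamma^{-2}\log(2/\gamma)+\log d)$.*

*Proof.* Put $\varepsilon_0=\gamma\varepsilon$, $\varepsilon_1=\varepsilon-\varepsilon_0$ and $H=1+\ln(4k/\delta)/\varepsilon_0$. Let the $\zeta_i$ be independent Laplace variables of scale $1/\varepsilon_0$, conditioned on $|\zeta_i|\le H$. Publish $\mathcal S=\{i:x_i+\zeta_i>H\}$. This set is contained in the support of $x$, and $x_i\le2H$ outside it.

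For two neighboring inputs, only the at most $2k$ coordinates in their supports matter. On these coordinates the noise is within total variation distance $2ke^{-\varepsilon_0H}$ of unconditioned Laplace noise. Since $(1+e^{\varepsilon_0})\,2ke^{-\varepsilon_0H}\le\delta$, the set $\mathcal S$ is $(\varepsilon_0,\delta)$-differentially private.

Given $\mathcal S$, add Laplace noise of scale $1/\varepsilon_1$ to its entries. Clamp the results to $[0,u]$ and round them to multiples of $\gamma/\varepsilon$. Apply Theorem 5.3, with parameter $\varepsilon_1$, to the vector obtained by zeroing the entries in $\mathcal S$, and clamp its estimates to $[0,2H]$. The two releases use disjoint coordinates and each satisfies (2) with $\varepsilon_1$, so together they are $\varepsilon_1$-differentially private. Composition gives the privacy claim.

The tail bound holds conditionally on $\mathcal S$. The error is at most $2H$ outside $\mathcal S$, and its expected maximum inside $\mathcal S$ is $O(\log(2k)/\varepsilon)$.

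Store $\mathcal S$ by (T5) and its values in an array. With $n=|\mathcal S|$ we have $\log\binom dn\le n\log(d/k)+k\log e$. Each value takes $\log(1+U)+O(\log(2/\gamma))$ bits. By (1), each of the at most $k-n$ other non-zero entries adds at most $\log((1+U)d/k)$ to $\Phi$. ∎

## 7 Lower bounds

The bounds in this section do not assume privacy or limit the access time. They hold even if the encoder and decoder share free randomness that is independent of the input. We rescale so that $\varepsilon=1$ and $u=U$, and we write $y$ for the vector of estimates.

Take $k$ disjoint blocks of $B=\lfloor d/k\rfloor\ge e^T/2$ coordinates. Independently in each block $j$, choose a uniform position $Q_j$. Give it an independent value $Z_j$, uniform on a progression of $M_j$ numbers with difference 1. All other entries are zero.

**Lemma 7.1.** *On this input, the expected size is at least $\sum_j\mathrm I(Q_j,Z_j;y)\log e$, where mutual information is in nats. If $(Q_j',Z_j')$ is a copy of $(Q_j,Z_j)$ independent of everything else, then*
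$$\mathrm I(Q_j,Z_j;y)\ge-2\,\mathbb E|y_{Q_j}-Z_j|-\ln\Bigl(\frac3{BM_j}+\mathbb E\bigl[e^{-2|y_{Q_j'}-Z_j'|}\,\mathbf 1[Q_j'\ne Q_j]\bigr]\Bigr).$$

*Proof.* The expected length of a prefix-free string is at least its entropy given the shared randomness. By data processing, this is at least the mutual information between the input and $y$. As the blocks are independent, that is at least the sum over the blocks.

The Donsker–Varadhan inequality states that $\mathrm{KL}(\mathcal A\|\mathcal B)\ge\mathbb E_{\mathcal A}\,g-\ln\mathbb E_{\mathcal B}\,e^g$. Apply it to the joint distribution of $(Q_j,Z_j)$ and $y$ and to the product of their marginals, with $g=-2|y_{Q_j}-Z_j|$. For every real $v$,
$$\mathbb E\,e^{-2|v-Z_j'|}\le\frac2{(1-e^{-2})M_j}\le\frac3{M_j}.\tag{5}$$
So the event $Q_j'=Q_j$ contributes at most $3/(BM_j)$. ∎

**Theorem 7.2.** *Suppose a representation satisfies $\Pr[|\tilde x_i-x_i|>t]\le2e^{-\varepsilon t}$ for all $k$-sparse $x\in[0,u]^d$, all $i$ and all $t\ge0$. Let $u_1,\dots,u_k\in[0,u]$. Then there is an input, supported on $k$ coordinates with values at most $u_1,\dots,u_k$ respectively, whose expected size is at least*
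$$\sum_{j}\varphi(\varepsilon u_j)-11k.$$

*Proof.* After rescaling, let $Z_j$ be uniform on $\{u_j,u_j-1,\dots,u_j-M_j+1\}$, where $M_j=1+\lfloor(u_j-T)_+\rfloor$. All these values are at least $\tau_j=\min(u_j,T)$. The tail bound gives $\mathbb E|y_{Q_j}-Z_j|\le2$.

At a zero entry $i$, for every $v\ge0$,
$$\mathbb E\,e^{-2|y_i-v|}\le\int_0^\infty2e^{-2s}\Pr[y_i>v-s]\,ds\le\int_0^\infty4e^{-s-v}\,ds=4e^{-v}.$$
Averaging over $v=Z_j'$ gives at most $7e^{-\tau_j}/M_j$. Also $3/B\le6e^{-\tau_j}$. By Lemma 7.1,
$$\mathrm I(Q_j,Z_j;y)\ge\tau_j+\ln M_j-4-\ln13.$$
Since $M_j\ge(1+(u_j-T)_+)/2$, this is at least $\varphi(u_j)-(4+\ln26)\log e>\varphi(u_j)-11$ when measured in bits. Sum over $j$ and pick an input whose expected size is at least the average. ∎

Apply this with $\varepsilon/(1+\gamma)$ in place of $\varepsilon$, and use the concavity of $\varphi$. It follows that the accuracy in Theorem 5.3(a) requires $\sum_j\varphi(\varepsilon u_j)/(1+\gamma)-11k$ bits. Taking all $u_j=u$ completes the proof of Theorem 1.1.

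**Theorem 7.3.** *Fix $c\ge1$ and $C>0$, and let $U=\varepsilon u\to\infty$. Suppose $\mathbb E|\tilde x_i-x_i|^c\le C/\varepsilon^c$ for all $k$-sparse $x\in[0,u]^d$ and all $i$.*

*(a) Some input has expected size at least $k(L_c-O(1))$.*

*(b) If the expected maximum error is also $o(u)$ on all such inputs, then some input has expected size at least $(1-o(1))k\log(Ud/k)$.*

*Proof.* Let each $Z_j$ be uniform on $\{U,U-1,\dots,U-\lfloor U/2\rfloor\}$. Then $M_j>U/2$, $Z_j\ge U/2$ and $\mathbb E|y_{Q_j}-Z_j|\le C^{1/c}$.

(a) At a zero entry, $\Pr[y_i\ge U/4]\le C(4/U)^c$. When $y_i<U/4$, we have $e^{-2|y_i-Z_j'|}\le e^{-U/2}$. By (5), the argument of the logarithm in Lemma 7.1 is at most
$$\frac3{M_j}\Bigl(\frac1B+C(4/U)^c\Bigr)+e^{-U/2}=O\Bigl(\frac{k/d+U^{-c}}U\Bigr).$$
This proves (a).

(b) Write $Q=(Q_j)_j$ and $Z=(Z_j)_j$. With probability $1-o(1)$ all errors are below $U/4$, and then $y$ determines $Q$. Fano's inequality gives $\mathrm I(Q;y)\ge(1-o(1))k\ln B-1$. By independence, the Donsker–Varadhan inequality and (5),
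$$\mathrm I(Z;y\mid Q)\ge\sum_j\mathrm I(Z_j;y_{Q_j})\ge k\bigl(\ln(U/6)-2C^{1/c}\bigr).$$
The two mutual informations sum to $\mathrm I(Q,Z;y)$, which bounds the expected size as in Lemma 7.1. ∎

Part (a) matches Theorem 6.1, and the case $c=1$ gives Theorem 1.2. Part (b) shows that the leading term of Theorem 6.2 is optimal whenever its maximum error is $o(u)$.

## 8 Open problems

Our bounds for Laplace tails differ by $O(L^{2/3}\log^{1/3}L)$ bits per entry. What is the true second-order term? A related question is the exact size when $\varepsilon u$ is bounded, where we obtain only $O(k)$ bits for fixed $\gamma$. We have not implemented the mechanism, and its lower-order terms are likely to dominate for small parameters.

Our size bounds hold in expectation and with probability $1-o(1)$. We do not know whether the same leading constant is possible with a fixed length, pure privacy and constant access time. Finally, our guarantees concern each entry separately. Matching the joint distribution of the Laplace mechanism on several entries in the same space remains open.

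## References

- [ALP21] M. Aumüller, C. J. Lebeda, R. Pagh. Differentially private sparse vectors with low error, optimal space, and fast access. CCS 2021, arXiv:2106.10068. Journal version in J. Privacy and Confidentiality 12(2), 2022.
- [BV18] V. Balcer, S. Vadhan. Differential privacy on finite computers. ITCS 2018.
- [CFG+78] L. Carter, R. Floyd, J. Gill, G. Markowsky, M. Wegman. Exact and approximate membership testers. STOC 1978.
- [Cla96] D. Clark. Compact Pat trees. PhD thesis, University of Waterloo, 1996.
- [CPST12] G. Cormode, C. Procopiuc, D. Srivastava, T. Tran. Differentially private summaries for sparse data. ICDT 2012.
- [Die96] M. Dietzfelbinger. Universal hashing and k-wise independent random variables via integer arithmetic without primes. STACS 1996.
- [DM90] M. Dietzfelbinger, F. Meyer auf der Heide. A new universal class of hash functions and dynamic hashing in real time. ICALP 1990.
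- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DR14] C. Dwork, A. Roth. The Algorithmic Foundations of Differential Privacy. 2014.
- [FKS84] M. Fredman, J. Komlós, E. Szemerédi. Storing a sparse table with O(1) worst case access time. JACM, 1984.
- [FW93] M. Fredman, D. Willard. Surpassing the information theoretic bound with fusion trees. JCSS, 1993.
- [HSS25] Q. Hillebrand, V. Suppakitpaisarn, T. Shibuya. Communication-efficient publication of sparse vectors under differential privacy. arXiv:2506.20234.
- [KDH+20] I. Kotsogiannis, S. Doudalis, S. Haney, A. Machanavajjhala, S. Mehrotra. One-sided differential privacy. ICDE 2020.
- [KKMN09] A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW 2009.
- [LCÖL24] Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. arXiv:2405.20782.
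- [LP24] D. R. Lolck, R. Pagh. Shannon meets Gray: Noise-robust, low-sensitivity codes with applications in differential privacy. SODA 2024, arXiv:2305.02816.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [PPSY25] S. Patel, G. Persiano, J. Y. Seo, K. Yeo. Differentially private set representations. arXiv:2501.16680.
- [PT14] M. Pătraşcu, M. Thorup. Dynamic integer sets with optimal rank, select, and predecessor search. FOCS 2014.
- [RRR07] R. Raman, V. Raman, S. R. Satti. Succinct indexable dictionaries with applications to encoding k-ary trees, prefix sums and multisets. ACM Trans. Algorithms, 2007.
- [TKCY22] S. Takagi, F. Kato, Y. Cao, M. Yoshikawa. Asymmetric differential privacy. arXiv:2103.00996.
- [TT08] D. Talbot, J. Talbot. Bloom maps. arXiv:0710.3246.
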